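# Vacuous Linear Abstractions in Wide Networks: Is Linearity Enough for Mechanistic Interpretability?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Causal abstraction** says that a neural network implements an algorithm if some alignment map makes the two respond alike to interventions. Sutter et al. (2025) showed that this test accepts every algorithm when the map may be an arbitrary bijection. The usual defence is to allow only **linear** maps and to require that they **generalise**. We prove that this defence fails in wide networks. Consider a deep GELU perceptron whose weights are an arbitrary bounded signal plus Gaussian noise of any fixed amplitude, followed by arbitrary lazy training. On a finite input space, *any* algorithm that fits within its depth is an exact abstraction of a wide enough network, under *orthogonal* maps with *one* direction per variable. For algorithms of bounded degree, a width polynomial in the algorithm's size suffices, even when there are exponentially many inputs. The alignment is correct on all inputs, barely moves the hidden states, and can be written down before training. We further give conditions, valid for any smooth architecture, under which distributed alignment search converges from a random start to 100% accuracy on *arbitrary* counterfactual labels; wide perceptrons satisfy them. Finally, we show that whitened alignments cannot exploit the noise in this way, with a bound independent of width.

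## 1 Introduction

Mechanistic interpretability tries to say which algorithm a neural network runs. **Causal abstraction** (Beckers and Halpern, 2019) turns this question into a test. We align each variable of the algorithm with part of the network's state, intervene on both, and check that the outcomes agree. In practice the alignment is an orthogonal map, found by distributed alignment search (DAS; Geiger et al., 2024) and scored by its interchange intervention accuracy (IIA).

Sutter et al. (2025) proved that the test is vacuous if the alignment map is unrestricted. Their maps are built point by point, with no guarantee of continuity or learnability. This leaves two defences, both of which they discuss: restrict the map to be linear, and require it to generalise (see also Geiger et al., 2025). Linear maps are known to mislead when the network happens to contain a direction that detects a feature and another that steers the output appropriately (Makelov et al., 2024; Sutter et al., 2026). Those results leave open how many algorithms a given network can be made to imitate. Does the test, as it is actually used, rule anything out?

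In this paper, we prove that for a broad class of wide networks it does not. Every algorithm of suitable depth passes, with orthogonal maps and one direction per variable (Theorem 1). The algorithm may have many variables spread over many layers, and interventions may be simultaneous and nested. The class contains networks trained by gradient descent in the kernel regime. It also contains widened, slightly noisy copies of any fixed GELU perceptron, whatever mechanism that perceptron really uses. For algorithms of bounded degree the required width is polynomial, so the alignment need not memorise inputs, and no held-out test set can expose it.

We then show that the problem extends to the search procedure. If hidden states and logit gradients are linearly independent and the network is sensitive enough, DAS fits any table of counterfactual labels (Theorem 2). Last, we identify a restriction that helps. Interventions which add bounded combinations of natural hidden states, as whitened alignments do, act on a slightly noisy network almost exactly as they act on the noise-free one (Theorem 3).

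## 2 Background

A task is a function $\mathtt T:\mathcal X\to\mathcal Y$, where $\mathcal X$ is any subset of the unit sphere in $\mathbb R^n$ and $\mathcal Y$ is finite. After scaling, this covers bit strings and one-hot token sequences of fixed length. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Algorithms

An algorithm $\mathtt A$ is a deterministic acyclic causal model with input $x$, inner nodes $1,\dots,k$, and an output which equals $\mathtt T(x)$ in the absence of interventions. We say it **fits $L$ layers** if each inner node $i$ is assigned a layer $\ell(i)\in\{2,\dots,L\}$ later than those of its inner parents. We measure its complexity as follows.

**Definition 1.** Let $N\ge3$ and $n,k,|\mathcal Y|\le N$. The algorithm has **degree $D$ and size $N$** if there are sets of **codes** $Z_i\subseteq\mathbb Z\cap[-N,N]$, surjections $\pi_i$ from $Z_i$ onto the values of node $i$, and polynomials $P_i,Q_y$ of degree at most $D$, each with absolute coefficients summing to at most $N$, such that for all $x\in\mathcal X$ and $z\in\prod_iZ_i$:

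1. $P_i$ involves only $x$ and codes of layers before $\ell(i)$, and $P_i(x,z)$ is a code for the value node $i$ computes from $x$ and $\pi(z)$.
2. If the output computed from $x$ and $\pi(z)$ is $y$, then $Q_y(x,z)\ge Q_{y'}(x,z)+1$ for all $y'\neq y$.

By interpolation, on a finite input space *every* algorithm with finitely many values per node has some degree and size. Many natural algorithms have small degree on very large input spaces. Take the hierarchical equality task of Geiger et al. (2024), which asks whether $(x_1=x_2)$ and $(x_3=x_4)$ have the same truth value, on inputs $(x_1,x_2,x_3,x_4)\in\{\pm n^{-1/2}\}^n$. Code the two equalities by Hamming distances $z_1,z_2$, and let $Q_{\mathtt{true}}=(1-2z_1)(1-2z_2)$ and $Q_{\mathtt{false}}=0$. This gives degree 2 and size $O(n^2)$. The rival algorithms that store only the left equality, or only $x_1$ (one node per bit), have degree at most 4 and size polynomial in $n$.

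### 2.2 Deep Neural Networks

We study perceptrons with $L$ hidden layers of width $d$ and the GELU activation $\sigma$, given by $\sigma(u)=u\Pr(Z\le u)$ for a standard normal $Z$:

$$f^1=x,\qquad h^\ell=W^\ell f^\ell+b^\ell,\qquad f^{\ell+1}=\sigma(h^\ell)/\sqrt d .$$

The hidden states are $h^1,\dots,h^L\in\mathbb R^d$, and $h^{L+1}\in\mathbb R^{\mathcal Y}$ holds the logits. We write $\theta$ for all parameters. In these units, standard normal weights give the usual initialisation of variance $1/d$ in every layer after the first. The network has **margin** $\gamma$ on $x$ if the logit of $\mathtt T(x)$ exceeds all others by at least $\gamma$.

We call $\theta^\star$ **$K$-bounded** if every row of every weight matrix, and every bias entry, has norm at most $K$. Any fixed GELU perceptron, widened by duplicating its neurons, is $K$-bounded for a $K$ independent of $d$.

## 3 Causal Abstraction

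We use the definitions of Sutter et al. (2025, §3), specialised to orthogonal maps. A **linear alignment** consists of an orthogonal matrix $\phi_\ell$ for each layer, disjoint sets of **latent** coordinates of $\phi_{\ell(i)}h^{\ell(i)}$ for the nodes $i$, and surjections $\tau_i$ from latents to node values. The number of latents per node is the **intervention size**.

An intervention overwrites the latents of some nodes with constants, maps back with $\phi_\ell^{-1}$, and continues the forward pass. The matching intervention on $\mathtt A$ sets each of these nodes to $\tau_i$ of its constant. **Input-restricted** interventions are defined recursively. The empty intervention is one. So is any intervention in which each node's constant is copied from a run on some input under an input-restricted intervention.

**Definition 2 (from Sutter et al., 2025).** $\mathtt A$ is an **input-restricted linear abstraction** of a network if some linear alignment has the following property. For every input and every input-restricted intervention, the maps $\tau_i$ return the node values of $\mathtt A$ under the matching intervention, and the largest logit gives its output.

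By induction on nesting, the matching interventions are then exactly the input-restricted interventions of $\mathtt A$. IIA is the fraction of sampled interventions on which the two outputs agree, so Definition 2 implies an IIA of 100%.

## 4 Linear Abstractions are Vacuous in Wide Networks

Our main theorem makes three assumptions. First, the algorithm **fits the network**: it fits $L$ layers and has degree $D$ and size $N$. Second, the initial parameters are **signal plus noise**:

$$\theta_0=\theta^\star+\varsigma G .$$

Here $\theta^\star$ is any fixed $K$-bounded network, $G$ has independent standard normal entries, and $\varsigma\in(0,1]$. Random initialisation is the case $\theta^\star=0$, $\varsigma=1$. With small $\varsigma$, the network has nearly the hidden states and logits of $\theta^\star$ (see §6). Third, **training is lazy**. We call $\theta$ **near** $\theta_0$ if each weight matrix has moved by at most $d^{1/5}$ in operator norm, and each bias vector by at most $d^{1/5}$ in Euclidean norm. The training procedure is otherwise arbitrary.

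**Theorem 1.** *For all $L\ge2$, $D\ge1$, $K$ and $\varsigma$ there is a constant $C$ with the following property. Let $\mathtt A$ and $\theta_0$ be as above, and let $d\ge N^C$. With probability at least $1-\exp(-d^{1/100})$, there is a linear alignment of intervention size one such that, for every $\theta$ near $\theta_0$, every $x\in\mathcal X$ and every input-restricted intervention:*

1. *Each $\tau_i$ returns the value of node $i$ in the intervened algorithm.*
2. *The network returns the intervened algorithm's output, provided that the intervention changes some node's value or that $\theta$ has margin $1/N$ on $x$.*
3. *The intervention moves each hidden state by at most $1/N$ in root mean square.*

*In particular, $\mathtt A$ is an input-restricted linear abstraction of every network near $\theta_0$ that has margin $1/N$ on all inputs.*

*Proof.* See App. A. ∎

By a union bound, one network passes the test for $\exp(d^{1/100}/2)$ prescribed algorithms at once, with high probability. These may be absurd. On a finite input space, choose any finite-valued $u$ and any $w:\mathcal X\to\mathcal Y$. The algorithm "store $u(x)$; answer $\mathtt T(x)$ if the stored value is $u(x)$, and $w(x)$ otherwise" is covered.

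The direction we construct for a node has three parts. A small *probe* reads the node's value from random features. A random *tag* leaves a trace of any intervention in later layers. A still smaller *program* uses the fact that a fixed vector changes the logits through its inner product with their gradients. These gradients depend on the input and on all the tags, so the program acts as a kernel classifier on intervened runs. It can therefore compute the algorithm's counterfactual output.

**Corollary 1 (trained networks).** *Let $\mathcal X$ be finite, and fix finitely many algorithms that fit $L$ layers and have finitely many values per node. Start from standard normal parameters and run gradient descent on the squared loss over $\mathcal X$, with one-hot targets and a small enough constant step. With probability tending to one as $d\to\infty$, all these algorithms are input-restricted linear abstractions of the network at every sufficiently late step.*

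*Proof.* The limiting neural tangent kernel of a network with biases and non-polynomial activation is positive definite on distinct inputs (Jacot et al., 2018; Carvalho et al., 2024). Also, $\sigma'$ is bounded and Lipschitz. Under these conditions, Lee et al. (2019, Theorem 2.1 and App. G) show that for each $\delta>0$ there is an $R$ such that, for large $d$ and with probability at least $1-\delta$, the loss tends to zero while $|\theta-\theta_0|\le R$ throughout. The margin then eventually exceeds $1/3$, and Theorem 1 applies. ∎

**Corollary 2 (generalisation).** *There is a fixed class of at most $d^{2kd}$ orthogonal alignment maps that contains those of Theorem 1. Suppose the theorem's conclusion holds, and let $\theta$ be near $\theta_0$ with margin $1/N$ on all inputs. Draw at least $(2kd\log d+\log(1/\delta))/\alpha$ interchange experiments independently from any distribution. Some member of the class fits them all. With probability at least $1-\delta$, every member that does has IIA at least $1-\alpha$ on that distribution.*

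*Proof.* The maps in App. A are determined by $k$ vectors with entries in $d^{-1}\mathbb Z\cap[-2\sqrt d,2\sqrt d]$. A member with IIA below $1-\alpha$ survives $m$ samples with probability at most $e^{-\alpha m}$. Take a union bound. ∎

For hierarchical equality, all three rival algorithms can thus be confirmed from polynomially many examples, with accuracy that generalises over $2^n$ inputs.

## 5 DAS Finds Vacuous Alignments

We now ask what gradient-based search finds. In this section the architecture is arbitrary, $\mathcal X$ is finite, and we intervene on one node at one site.

Let $h_x\in\mathbb R^d$ be the state at the site on input $x$. Let $\Phi_{x,y}(h)$, assumed twice continuously differentiable, be logit $y$ when that state is replaced by $h$. Write $g_{x,y}=\nabla\Phi_{x,y}(h_x)$. Fix an *arbitrary* label $y(x,x')$ for each base input $x$ and source $x'\ne x$. For $U\in\mathbb R^{d\times r}$ with orthonormal columns, the DAS loss is

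$$\mathcal L(U)=-\sum_{x\ne x'}\log\operatorname{softmax}\Big(\Phi_{x,\cdot}\big(h_x+UU^\top(h_{x'}-h_x)\big)\Big)_{y(x,x')}.$$

We model DAS by the gradient flow $\dot U=-(I-UU^\top)\nabla\mathcal L(U)$, started from a uniformly random $U_0$.

Put $H=\max|h_x|$, $S=\max|g_{x,y}|$, $m=|\mathcal X|(1+|\mathcal Y|)$ and $\alpha=\sqrt{r/d}$. Suppose the $m$ vectors $h_x/H$ and $g_{x,y}/S$ are linearly independent, and let $\lambda>0$ be the least singular value of the matrix they form. Let $\nu$ be the maximum of $|\nabla\Phi_{x,y}(h_x+u)-g_{x,y}|/S$ over $x$, $y$ and $|u|\le4\alpha H$.

**Theorem 2.** *Let $r\ge C(m+\log(1/\delta))$ for an absolute constant $C$, and let $\alpha,\nu\le\lambda^2/(200m)$. With probability at least $1-\delta$ over $U_0$, the following holds for every table of labels. If*

$$\mathcal L(U_0)<\frac{\lambda^2\alpha^2HS}{16m},$$

*then DAS reaches 100% IIA on all pairs $x\neq x'$ in finite time, and keeps it.*

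*Proof.* See App. B. ∎

The product $HS$ is the first-order change in a logit that a displacement as large as a hidden state could cause. In the networks of §4 it grows like $\sqrt d$, far faster than the logits themselves.

**Corollary 3.** *Fix a finite $\mathcal X$ and a layer $2\le\ell\le L$ of the network in §4, and let $r=\lceil d^{9/10}\rceil$. With probability tending to one as $d\to\infty$, DAS reaches 100% IIA for every $\theta$ near $\theta_0$ and every table of labels.*

*Proof.* See App. B. ∎

## 6 Tied Interventions are Stable at Every Width

The alignments above are free to write in directions along which natural states hardly vary. We now remove this freedom.

**Definition 3.** A **tied intervention of mass $R$** adds the vector $\int h^\ell(x')\,c_\ell(dx')$ to each hidden layer $\ell$. Here $h^\ell(x')$ is the network's own unintervened state, and $c_\ell$ is a signed measure on $\mathcal X$ of total variation at most $R$.

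Steering by a difference of class means (Marks and Tegmark, 2024) is tied with mass 2. An interchange under a **whitened alignment** is tied too. Such an alignment is $\phi=O\Sigma^{-1/2}$, where $O$ is orthogonal and $\Sigma$ is the covariance of the layer's state, restricted to its range. Its centred latents $t(x)\in\mathbb R^r$ have identity covariance, and $\phi^{-1}e_a=\mathbb E[t_ah]$. An interchange therefore adds $\mathbb E[(\Delta\cdot t)h]$, where $\Delta$ is the source latent minus the base latent. The mass is $\mathbb E|\Delta\cdot t|\le|\Delta|$. For independent base and source, $|\Delta|^2$ has mean $2r$, whatever the width.

**Theorem 3.** *Let $d\ge n$, $R\ge0$, and $\theta_0=\theta^\star+\varsigma G$ as in §4. With probability at least $1-\delta-2Le^{-d/2}$, the following holds for all inputs and all measures $c_\ell$ of total variation at most $R$. Under the tied interventions they define, the logits of $\theta_0$ and $\theta^\star$ differ by at most*

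$$C\varsigma(1+R)\Big(\sqrt n+\sqrt{\log(4|\mathcal Y|/\delta)}\Big),$$

*and their hidden states differ by at most $C\varsigma(1+R)$ in root mean square. The constant $C$ depends only on $L$ and $K$.*

*Proof.* See App. C. ∎

The bound is uniform over interventions, so it survives any optimisation of the alignment. To compare it with Theorem 1, take a GELU perceptron that solves a finite task, widen it, and add noise with small $\varsigma$. The case $R=0$ shows that its states and logits barely change. Orthogonal alignments now confirm every algorithm that is small relative to the width. Tied interventions of bounded mass still have nearly the effect they have on the noise-free network.

## 7 Discussion

**Linearity is not Enough.** The closest results are those of Makelov et al. (2024) and Sutter et al. (2026), and the idea of joining a reading direction to an unrelated writing direction is theirs. The latter give sufficient conditions for a spurious binary feature, assuming that suitable discriminative and steering directions exist. Theorem 1 proves that the required directions exist for all algorithms, and makes them cooperate across nodes and layers. Tanyel and Ayvaz (2026) determine the range of mean first-order effects of a learned subspace, whereas we control the outcome of every individual intervention. Méloux et al. (2025) show that small networks can admit several explanations. Wu et al. (2024) argue that writing outside the directions a model naturally uses need not be illusory. Our results show the cost of allowing it without limit.

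**The Role of Generalisation.** Held-out data cannot reject the alignments of Theorem 1, because they make no errors. A small intervention size does not help, since it is already one. Grant et al. (2025) propose limiting the divergence of intervened states from natural ones. By part 3 of the theorem, Euclidean closeness to *some* natural state is insufficient for this purpose. Controls such as untrained networks or altered labels (Arora et al., 2024) remain informative, because our alignments succeed on those too. Geiger et al. (2024) already suspected that wider random networks offer DAS more to exploit, and observed above-chance IIA on them. For the networks studied here, part 2 shows that the attainable accuracy on value-changing interventions reaches 100%.

**Programming Random Networks.** Our construction is related to adversarial examples in random networks (Bubeck et al., 2021), adversarial reprogramming (Elsayed et al., 2019; Englert and Lazić, 2022), and learning with biases alone (Williams et al., 2024). In those settings the added vector is chosen freely. An orthogonal interchange must read and write along the same direction, and must leave the output intact when no node changes. Our proofs borrow Hermite expansions of random features (Daniely et al., 2016), the product form of the gradient kernel (Jacot et al., 2018), and the short-path argument for lazy training (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019). Whitening before projecting is used in concept erasure (Belrose et al., 2023).

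## 8 Conclusion

We have shown that the vacuity of causal abstraction does not require non-linear alignment maps. In a wide network with a random component, the network itself supplies the non-linearity, and one direction per variable can make it imitate any algorithm that is small relative to its width. Evidence for an abstraction should therefore include a constraint on where interventions write. Tying them to natural states is one constraint with a guarantee independent of width.

**Limitations.** The exponent in Theorem 1 is large and unoptimised, and we make no claim that particular deployed models are wide enough. The theorem concerns GELU perceptrons, and does not cover feature learning that moves far from $\theta_0$ after the noise is drawn. Theorem 2 covers other architectures only when its hypotheses hold, and treats one node on a finite input set. We do not prove that gradient descent finds the one-dimensional alignments of Theorem 1. Theorem 3 controls what an intervention writes, but does not guarantee that the feature it reads is one the network uses.

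## A Proof of Theorem 1

**Conventions.** For hidden vectors, let $\langle u,v\rangle=u\cdot v/d$ and $\|u\|=|u|/\sqrt d$. We write $a=b\pm c$ for $|a-b|\le c$. The letter $C$ denotes constants depending only on $L,D,K,\varsigma$, and $B$ denotes numbers of the form $N^C$. Both may change from line to line. Set

$$\Lambda=d^{0.01},\qquad \rho=\Lambda/\sqrt d=d^{-0.49},\qquad \kappa=d^{-0.3},\qquad \varepsilon=d^{-0.05}.$$

The exponent in $d\ge N^C$ is chosen last. Thus $B$ times a fixed negative power of $d$ is smaller than any $1/B$ that we need. *Overwhelming probability* means probability at least $1-e^{-2\Lambda}$.

**Configurations.** A configuration is a pair $p=(x,s)\in\mathcal C=\mathcal X\times[-3N,3N]^k$. We call $s_i$ the **shift** of node $i$. Define recursively

$$z_i(p)=P_i(x,z(p))+s_i,\qquad Q_y(p)=Q_y(x,z(p)).$$

These are polynomials in $p$ of degree at most $D^L$, with absolute coefficient sums at most $B$. The polynomial $z_i(p)-s_i$ involves only $x$ and shifts of layers before $\ell(i)$.

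Fix $M=N^C\ge N$ large enough to bound two things. The first is the sum of the absolute values of the terms of $z_i(p)-s_i$, or of $Q_y(p)$, on $\mathcal C$. The second is the Lipschitz constant of $P_i(x,\cdot)$ and $Q_y(x,\cdot)$ on $[-N-1,N+1]^k$ in the supremum norm. Put

$$\zeta=(3M)^{-L-3},\qquad \eta=\zeta/(C_1M^3),$$

where $C_1$ is a large constant. The constants multiplying $\eta$ below do not depend on $C_1$.

A monomial $\mu(p)$ is **decodable** from features $u(p)$ in a Hilbert space if some $w$ of norm at most $B$ satisfies

$$\langle w,u(p)\rangle=\mu(p)\pm\big(C\eta|\mu(p)|+B\sqrt\rho\big)\qquad\text{for all }p\in\mathcal C .$$

**Steered passes.** Given scales $t_\ell$ and directions $v_i\in\mathbb R^d$, the steered pass for $p$ is

$$h^\ell(p)=W^\ell f^\ell(p)+b^\ell+t_\ell\sum_{i:\,\ell(i)=\ell}s_iv_i,\qquad f^{\ell+1}(p)=\sigma(h^\ell(p))/\sqrt d .$$

Let $F_y(p)$ be logit $y$ divided by $\sqrt d$. Let $a_y^L$ be row $y$ of $W^{L+1}$, and put

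$$\nabla_y^\ell=\sigma'(h^\ell)\odot a_y^\ell,\qquad a_y^{\ell-1}=(W^\ell)^\top\nabla_y^\ell/\sqrt d .$$

Then $\nabla^\ell_y(p)$ is the gradient of $F_y$ with respect to $h^\ell$ for $\langle\cdot,\cdot\rangle$. Unless stated otherwise, these symbols refer to $\theta_0$.

The proof rests on three lemmas, proved in App. A.2–A.4.

**Lemma 1 (reading).** *There are scales $t_\ell\in[1/B,\eta/N^2]$ and random directions $v_i$, independent of the output layer's noise, such that with overwhelming probability the following hold for all $p$ and $\ell\le L$.*

*(a) All weight matrices have operator norm at most $C\sqrt d$, and $\|h^\ell(p)\|\le C$.*

*(b) For nodes $i,j$ of layer $\ell$, $\langle v_i,v_j\rangle=\mathbf 1_{i=j}\pm\eta$ and $\langle v_i,h^\ell(p)\rangle/t_\ell=z_i(p)\pm CM\eta$.*

*(c) Every monomial of degree at most $D^L+1$ in $x$ and the shifts of layers up to $\ell$ is decodable from $\sigma(h^\ell(p))$, and also from $\sigma'(h^\ell(p))$.*

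**Lemma 2 (writing).** *With overwhelming probability, the following also hold for all $p,p',y$ and $\ell$.*

*(a) Every entry of $a^\ell_y(p)$ is at most $C\Lambda$ in absolute value. The numbers $F_y(p)$, $\langle\nabla^\ell_y(p),v_i\rangle$ and $\langle\nabla^\ell_y(p),h^\ell(p')\rangle$ are at most $C\rho$ in absolute value.*

*(b) Each node $i$ of layer $\ell$ has a vector $q_i$, the same for all $p$ and $y$, with $\|q_i\|\le B$ and*

$$t_\ell\langle\nabla_y^\ell(p),q_i\rangle=s_iQ_y(p)\pm\big(CM\eta|s_i|+B\sqrt\rho\big).$$

**Lemma 3 (stability).** *Assume the conclusions of Lemmas 1 and 2. In the pass for $p$, replace $\theta_0$ by any $\theta$ near it, and add to each hidden state a vector of $\|\cdot\|$-norm at most $u\le1$. Then $h^\ell$ and $F_y$ change by at most $C(\kappa+u)$, and $\nabla^\ell_y$ changes by at most $C\Lambda(\kappa+u)$.*

*Proof of Theorem 1.* The conclusions of Lemmas 1 and 2 hold together with probability at least $1-e^{-\Lambda}$. The theorem only asserts that an alignment exists, so the auxiliary randomness in the $v_i$ does no harm. Put

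$$\tilde v_i=v_i+\varepsilon q_i .$$

Rounding the entries of $\tilde v_i$ to $d^{-1}\mathbb Z$ changes $q_i$ by at most $1/(\varepsilon d)$, which preserves Lemma 2(b). We assume this has been done. Fix $\theta$ near $\theta_0$, and let $\tilde h^\ell$ and $\tilde F_y$ refer to steered passes with parameters $\theta$ and directions $\tilde v_i$.

**Step 1: the effect of steering.** We go from the unsteered pass to the steered one in two stages. First, increase the shifts linearly from $0$ to $s$, using the directions $v_i$. By Lemma 2(a) and Lemma 3, the normalised logit changes by at most $B(\rho+\Lambda\kappa)|s|$.

Second, move the directions linearly from $v_i$ to $\tilde v_i$. The extra vectors added have norm at most $B\varepsilon|s|\le1$. By Lemma 3, the derivative along this path is

$$\varepsilon\sum_is_it_{\ell(i)}\langle\nabla_y^{\ell(i)}(p),q_i\rangle\pm B\varepsilon|s|\,\Lambda(\kappa+\varepsilon|s|).$$

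Apply Lemma 2(b), and note that $CM\eta+B\Lambda\varepsilon\le1/8$. For all $p=(x,s)\in\mathcal C$ we obtain

$$\tilde F_y(x,s)=\tilde F_y(x,0)+\varepsilon|s|^2\big(Q_y(p)\pm\tfrac18\big)\pm E|s|,\tag{1}$$

where $E=B(\varepsilon\sqrt\rho+\rho+\Lambda\kappa)\le Bd^{-0.29}$.

**Step 2: the alignment.** Fix a layer $\ell$. Let $V$ have its nodes' vectors $\tilde v_i$ as columns, and let $\Gamma=V^\top V/d$. By Lemma 1(b), the entries of $\Gamma-I$ are at most $2\eta$ in absolute value. Hence $\Gamma^{-1/2}-I$ has operator norm at most $2N\eta$.

Put $U=V\Gamma^{-1/2}$. The rows of $U^\top/\sqrt d$ are orthonormal, and we complete them to an orthogonal matrix $\phi_\ell$. Each node receives the latent given by its row. We work with the rescaled latents $\hat z=U^\top h/(d\,t_\ell)$. Let $\tau_i$ apply $\pi_i$ to the code nearest to $\hat z_i$. This map is surjective, and the alignment does not depend on $\theta$.

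By Lemma 1(b) and Lemma 3, $\langle\tilde v_i,\tilde h^\ell(p)\rangle/t_\ell=z_i(p)\pm CM\eta$. Also $|z_i(p)|\le4M$. Multiplying by $\Gamma^{-1/2}$ shows that in every steered pass

$$\hat z_i=z_i(p)\pm CM^3\eta=z_i(p)\pm\zeta.\tag{2}$$

Changing the rescaled latents of the layer by a vector $\Delta$ adds $t_\ell U\Delta$ to the state. This is the same as steering with shifts $\Gamma^{-1/2}\Delta$.

**Step 3: inner nodes.** Let $\zeta_\ell=(3M)^\ell\zeta$. Call an intervention *accurate* if it sets each intervened $\hat z_i$ to within $\zeta_{\ell(i)}$ of a code $z_i^*$. For the remaining nodes, put $z^*_i=P_i(x,z^*)$. Then $\pi(z^*)$ is the run of $\mathtt A$ under the matching intervention. We claim that the network's run is a steered pass for some $p\in\mathcal C$, and that

$$\hat z_i=z_i^*\pm\zeta_{\ell(i)}\quad\text{for all nodes }i.\tag{3}$$

We argue by induction on the layer $\ell$. By (2) and (3), earlier nodes satisfy $z_j(p)=z_j^*\pm2\zeta_{\ell-1}$. Before the intervention at layer $\ell$, its shifts are zero. So (2) gives, for its nodes,

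$$\hat z_i=P_i(x,z(p))\pm\zeta=P_i(x,z^*)\pm\zeta_\ell .$$

This proves (3) for untouched nodes, and (3) holds for intervened nodes by assumption. The entries of $\Delta$ are at most $2N+1$ in absolute value, so those of $\Gamma^{-1/2}\Delta$ are at most $3N$. The configuration thus stays in $\mathcal C$, which proves the claim.

The empty intervention is accurate. By (3), so is any intervention copied from runs under accurate interventions. Hence all input-restricted interventions are accurate, and (3) gives part 1. The vectors they add have norm at most $2t_\ell\sum_i|s_i|\le6\eta$. The states therefore move by at most $C\eta\le1/N$, which gives part 3.

**Step 4: the output.** Let $y^*$ be the output of the intervened algorithm, and let $y\ne y^*$. By (2) and (3), each $Q_{y'}(p)$ is within $2M\zeta_L\le1/8$ of $Q_{y'}(x,z^*)$. Definition 1 and (1) then give

$$\tilde F_{y^*}(p)-\tilde F_y(p)\ \ge\ \gamma_0+\tfrac12\varepsilon|s|^2-2E|s|,\qquad \gamma_0=\tilde F_{y^*}(x,0)-\tilde F_y(x,0).\tag{4}$$

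Suppose first that $z^*$ differs from the codes of the unintervened run. At an earliest node $i$ where it differs, $z_i^*$ and $P_i(x,z^*)$ are distinct integers. Hence

$$|s_i|=|z_i(p)-P_i(x,z(p))|\ge1-2\zeta_L-2M\zeta_L\ge\tfrac12 .$$

Lemma 2(a) and Lemma 3 give $\gamma_0\ge-C\kappa$. Since $E\le\varepsilon/16$, the right side of (4) is at least $\varepsilon/16-C\kappa>0$.

Otherwise, no node changes its value and $y^*=\mathtt T(x)$. The margin assumption gives $\gamma_0\ge1/(N\sqrt d)$. Minimising over $|s|$, the right side of (4) is at least

$$\frac1{N\sqrt d}-\frac{2E^2}{\varepsilon}\ \ge\ \frac{d^{-0.5}}N-Bd^{-0.53}\ >\ 0 .$$

This proves part 2. ∎

### A.1 Useful Lemmas

The first lemma transfers a linear readout between features with similar Gram matrices.

**Lemma 4.** *Let $(u_p)$ and $(u'_p)$ be families in two Hilbert spaces, the second finite-dimensional, with $\langle u_p,u_{p'}\rangle=\langle u'_p,u'_{p'}\rangle\pm\delta$ for all $p,p'$. For every $w$ there is a $w'$ with $\|w'\|\le\|w\|$ and $\langle w',u'_p\rangle=\langle w,u_p\rangle\pm\|w\|\sqrt\delta$ for all $p$.*

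*Proof.* The ball $\|w'\|\le\|w\|$ is compact, so we may assume there are finitely many indices. By the minimax theorem, the least possible worst-case error equals

$$\max_{\sum|c_p|\le1}\Big(\big\langle w,\textstyle\sum c_pu_p\big\rangle-\|w\|\,\big\|\sum c_pu'_p\big\|\Big).$$

The squared norms of the two sums differ by at most $\delta$, so their norms differ by at most $\sqrt\delta$. Cauchy–Schwarz finishes the proof. ∎

The second lemma uses the bias noise to give all neurons the same gain, whatever the signal $\theta^\star$ contributes to them.

**Lemma 5.** *Let $\varrho\in\{\sigma,\sigma'\}$, let $0\le m\le D^L+1$, and let $\beta$ be standard normal. There is a function $\chi$ with $|\chi|\le\eta^{-C}$ such that $\Psi(u)=\mathbb E[\chi(\beta)\varrho(u+\varsigma\beta)]$ is smooth with bounded derivatives, and $\mathbb E\,\Psi^{(m)}(Y)=1\pm\eta$ for every Gaussian $Y$ whose mean and variance are bounded by a given constant.*

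*Proof.* The function $\sigma''(u)=(2-u^2)e^{-u^2/2}/\sqrt{2\pi}$ has integral one. Let $\vartheta$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. For $T\ge1$, put

$$\psi(u)=\vartheta(u/T)\,u^m/m!,\qquad \Psi=\psi*\sigma''=\psi'*\sigma'=\psi''*\sigma .$$

This $\Psi$ has the required form, with $\chi(\beta)=\sqrt{2\pi}\,\varsigma e^{\beta^2/2}\psi^{(j)}(-\varsigma\beta)$, where $j=2$ for $\sigma$ and $j=1$ for $\sigma'$. Hence $|\chi|\le CT^me^{2T^2/\varsigma^2}$.

The derivative $\psi^{(m)}$ equals one on $[-T,T]$ and is bounded independently of $T$. Therefore

$$|\mathbb E\,\Psi^{(m)}(Y)-1|\le C\Pr(|Y|>T/2)+C\int_{|u|>T/2}|\sigma''|\le Ce^{-T^2/C}.$$

Take $T=C\sqrt{\log(1/\eta)}$. ∎

**Uniform concentration.** We use Gaussian tail bounds, Bernstein's inequality and the Hanson–Wright inequality (Vershynin, 2018, §2.8 and Theorem 6.2.1) in the following forms. Each fails with probability at most $Ce^{-\Lambda^2}$.

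- A Gaussian is within $C\Lambda$ standard deviations of its mean.
- An average of $d$ independent variables with sub-exponential norms at most $C$ is within $C\rho$ of its mean.
- If $A$ is a fixed $d\times d$ matrix of operator norm at most $C$, and $w,w'$ are distinct rows of a weight matrix of $\theta_0$, then $w^\top Aw/d=\varsigma^2\operatorname{tr}(A)/d\pm C\rho$ and $w^\top Aw'/d=\pm C\rho$.

In the last statement, the signal parts of the rows have norm at most $K$ and contribute $O(\Lambda/d)$.

We apply these bounds conditionally on earlier layers, and we need them for all configurations at once. Except with probability $e^{-d/C}$, all weight matrices have operator norm at most $C\sqrt d$, all hidden biases satisfy $\|b^\ell\|\le C$, and the directions constructed below satisfy $\|v_i\|\le2$. Since $\sigma'$ and $\sigma''$ are bounded, we then have $\|h^\ell(p)-h^\ell(p')\|\le C|p-p'|$. It follows that every quantity we bound, and its conditional mean, is $Cd$-Lipschitz in the configurations.

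It thus suffices to take a union bound over pairs from a $d^{-2}$-net of $\mathcal C$, and over neurons, layers, nodes and labels. There are at most $\exp(CN\log d)$ cases, and $\exp(CN\log d-\Lambda^2)\le e^{-3\Lambda}$. So all these estimates hold uniformly with overwhelming probability.

### A.2 Proof of Lemma 1

We proceed by induction on $\ell$, conditioning on all earlier layers. Write $f=f^\ell$, and let $G^\ell$ be the noise matrix in $W^\ell$. Each coordinate of $x$, and each earlier shift, is decodable from $f(p)$ with the Euclidean inner product. For $\ell=1$ this is trivial, and there are no nodes in the layer. For $\ell>1$ it follows from (c) at layer $\ell-1$.

Summing (c) over monomials gives, for each node $i$ of layer $\ell$, a vector $r_i$ with

$$r_i\cdot f(p)=z_i(p)-s_i\pm CM\eta .$$

Choose the one of least norm, so that it depends only on earlier layers. Then $|r_i|\le B_\ell$ for a deterministic $B_\ell=N^C$. With fresh standard Gaussian vectors $\xi_i$, put

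$$t=t_\ell=\frac{\varsigma\eta}{N^2B_\ell},\qquad v_i=\xi_i+\frac t\varsigma G^\ell r_i .$$

Part (a) follows from the norm bounds of App. A.1, since $|\sigma(u)|\le|u|$ and $t\sum_i|s_i|\le3\eta$.

Let $\gamma_j$ be the standard Gaussian vector made of row $j$ of $G^\ell$ and the $j$-th entries of the $\xi_i$. Let $\beta_j$ be the noise in bias $j$. Then

$$h^\ell_j(p)=m_j(p)+\gamma_j\cdot A(p)+\varsigma\beta_j,\qquad A(p)=\Big(\varsigma f(p)+\frac{t^2}\varsigma\sum_is_ir_i,\ \ (ts_i)_i\Big),$$

where $i$ ranges over the nodes of this layer and $m_j(p)$ is the contribution of $\theta^\star$. We have $|m_j(p)|\le K(|f(p)|+1)\le C$ and $|A(p)|\le C$. The neurons are thus independent Gaussians with bounded means and variances.

For (b), the conditional means are

$$\mathbb E\langle v_i,v_{i'}\rangle=\mathbf 1_{i=i'}+\frac{t^2}{\varsigma^2}\,r_i\cdot r_{i'}=\mathbf 1_{i=i'}\pm\frac{\eta^2}{N^4},$$

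$$\mathbb E\langle v_i,h^\ell(p)\rangle=t\,r_i\cdot f(p)+t\sum_{i'}s_{i'}\mathbb E\langle v_i,v_{i'}\rangle .$$

Uniform concentration now gives (b), because $C\rho\le t\eta$.

For (c), note that $A(p)$ linearly determines the new shifts and every linear function of $f(p)$. Indeed, $ts_i$ is a coordinate of $A(p)$, and

$$w\cdot f(p)=\Big(\frac w\varsigma,\ \ -\frac t{\varsigma^2}(w\cdot r_i)_i\Big)\cdot A(p).$$

So each coordinate of $x$, and each shift of a layer up to $\ell$, is decodable from $A(p)$.

Take a monomial of degree $m$, and let $u_1,\dots,u_m$ decode its factors from $A(p)$. Let $\mathcal H(\gamma)=(-1)^me^{|\gamma|^2/2}\partial_{u_1}\cdots\partial_{u_m}e^{-|\gamma|^2/2}$ be the associated Hermite polynomial. It satisfies $\mathbb E\mathcal H^2\le m!\prod_a|u_a|^2$. With $\chi$ and $\Psi$ from Lemma 5, Gaussian integration by parts gives

$$\mathbb E\big[\mathcal H(\gamma_j)\chi(\beta_j)\varrho(h^\ell_j(p))\big]=\mathbb E\big[\Psi^{(m)}(m_j(p)+\gamma_j\cdot A(p))\big]\prod_{a}u_a\cdot A(p)=(1\pm\eta)\prod_au_a\cdot A(p).$$

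Average over $j$ and expand the product, whose factors are bounded by $B$. This shows that the monomial is decodable from the function

$$(j,\gamma,\beta)\mapsto\varrho\big(m_j(p)+\gamma\cdot A(p)+\varsigma\beta\big),$$

viewed in $L^2$ with $j$ uniform and $(\gamma,\beta)$ standard Gaussian. These functions have Gram matrix $\mathbb E\langle\varrho(h^\ell(p)),\varrho(h^\ell(p'))\rangle$. By uniform concentration, it is entrywise within $C\rho$ of the Gram matrix of the vectors $\varrho(h^\ell(p))$. Lemma 4 gives (c). ∎

### A.3 Proof of Lemma 2

For (a), condition on the hidden layers and the directions. Each entry of $a^\ell_y(p)$ is the dot product of the output row $a^L_y$ with a fixed vector of Euclidean norm at most $C$. Each of the other three numbers is its dot product with a fixed vector of Euclidean norm at most $C/\sqrt d$. In the case of $F_y$, we must also add the output bias divided by $\sqrt d$. The Gaussian tail bound gives (a).

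For (b), fix $\ell$ and write $D_l(p)=\operatorname{diag}\sigma'(h^l(p))$. Define

$$J_\ell=D_\ell,\qquad J_l=D_lW^lJ_{l-1}/\sqrt d\quad(\ell<l\le L).$$

These matrices have operator norm at most $C$, and $\nabla_y^\ell=J_L^\top a^L_y$. Put $A_l=J_l(p)J_l(p')^\top$, and let $w_j$ be the rows of $W^l$. Then

$$\frac{\operatorname{tr}A_l}d=\frac1d\sum_j\sigma'(h^l_j(p))\,\sigma'(h^l_j(p'))\,\frac{w_j^\top A_{l-1}w_j}d .$$

The matrix $A_{l-1}$ is independent of $W^l$. So the last factor equals $\varsigma^2\operatorname{tr}(A_{l-1})/d\pm C\rho$ for all $j$ simultaneously, and its dependence on the other factors is irrelevant. Iterate over $l$, and apply the same estimate to the output rows. This gives

$$\langle\nabla_y^\ell(p),\nabla_{y'}^\ell(p')\rangle=\mathbf 1_{y=y'}\prod_{l=\ell}^L\varsigma^2\big\langle\sigma'(h^l(p)),\sigma'(h^l(p'))\big\rangle\pm C\rho.\tag{5}$$

The main term is the Gram matrix of the tensors $e_y\otimes\bigotimes_{l=\ell}^L\varsigma\sigma'(h^l(p))$.

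By Lemma 1(c), for $\ell\le l<L$ there is a vector $w^l$ that decodes the constant $1$ from $\varsigma\sigma'(h^l(p))$. Summing over monomials, there is also a vector $w_y$ that reads $s_iQ_y(p)$ from $\varsigma\sigma'(h^L(p))$, with error at most $CM\eta|s_i|+B\sqrt\rho$. The tensor

$$\sum_ye_y\otimes w^\ell\otimes\cdots\otimes w^{L-1}\otimes w_y$$

has norm at most $B$. It reads $s_iQ_y(p)$ from the tensor features with an error of the same form. Apply Lemma 4 with index set $\mathcal C\times\mathcal Y$, and divide the resulting vector by $t_\ell$. ∎

### A.4 Proof of Lemma 3

The change in parameters contributes at most $\kappa(|f^\ell|+1)$ to the change of $h^\ell$ in $\|\cdot\|$. Each layer is $C$-Lipschitz, so the bounds for states and normalised logits follow by forward induction.

For gradients, mark perturbed quantities with a bar. Then

$$\bar\nabla^\ell_y-\nabla^\ell_y=\big(\sigma'(\bar h^\ell)-\sigma'(h^\ell)\big)\odot a^\ell_y+\sigma'(\bar h^\ell)\odot(\bar a^\ell_y-a^\ell_y).$$

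By Lemma 2(a), the first term has norm at most $C\Lambda(\kappa+u)$. Moreover, $\|\bar a^L_y-a^L_y\|\le\kappa$ and $\|\bar a_y^{\ell-1}-a_y^{\ell-1}\|\le C\|\bar\nabla^\ell_y-\nabla^\ell_y\|+C\kappa$. Backward induction finishes the proof. ∎

### A.5 Discussion about Assumptions

**Networks that solve the task exist near $\theta_0$.** By Lemma 1(c), there are vectors $w_y$ with $|w_y|\le B$ and $w_y\cdot f^{L+1}(p)=Q_y(p)\pm1/8$ for every unshifted configuration $p=(x,0)$. The logits of $\theta_0$ are at most $C\Lambda$ in absolute value. Adding $d^{1/10}w_y$ to output row $y$ therefore gives a network near $\theta_0$ with margin at least one on all of $\mathcal X$.

**The noise cannot be dropped.** In a $K$-bounded network, hidden states are $C$-Lipschitz in $x$, and logits are $C$-Lipschitz in hidden states, where states are measured in $\|\cdot\|$. An orthogonal interchange at one layer, from source $x'$ to base $x$, thus changes the logits by at most $C|x-x'|$. It cannot change the output if the margin on $x$ is more than twice this amount. Any algorithm that demands such a change is then rejected at every width.

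## B Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\mathcal E$ be the span of the $h_x$ and $g_{x,y}$. By the Johnson–Lindenstrauss lemma and a net argument (Vershynin, 2018, §5.3), with probability at least $1-\delta$ we have $|U_0^\top u|=(1\pm\frac14)\alpha|u|$ for all $u\in\mathcal E$. In the region $|U-U_0|_F\le\alpha/4$, it follows that

$$\tfrac12\alpha|u|\le|U^\top u|\le2\alpha|u|\qquad(u\in\mathcal E).\tag{6}$$

In particular, each interchange moves the state by at most $4\alpha H$. We bound the speed of the flow from below in this region.

Let $P=UU^\top$ and $\Delta_{xx'}=(h_{x'}-h_x)/H$. Let $c_{xx'y}$ be the derivative of $\mathcal L$ with respect to logit $y$ of the pair $(x,x')$, and let $|c|_1=\sum|c_{xx'y}|$. Let $\bar g_{xx'y}$ be the gradient of that logit at the intervened state, divided by $S$. It is within $\nu$ of $g_{x,y}/S$. Put

$$\bar Z=\sum c_{xx'y}\,\bar g_{xx'y}\Delta_{xx'}^\top,\qquad Z=\sum c_{xx'y}\,(g_{x,y}/S)\Delta_{xx'}^\top .$$

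Then $\dot U=-HS\,(I-P)(\bar Z+\bar Z^\top)U$.

Let $\Pi$ project onto the orthogonal complement of the $h_x$ inside $\mathcal E$. Then $\Pi\Delta_{xx'}=0$, and $\Pi U$ has operator norm at most $2\alpha$. By (6),

$$|\Pi(I-P)\bar Z^\top U|_F\le16\alpha^2|c|_1,\qquad|\Pi PZU|_F\le16\alpha^3|c|_1,\qquad|(\bar Z-Z)U|_F\le4\alpha\nu|c|_1 .$$

The remaining term of $\Pi(I-P)(\bar Z+\bar Z^\top)U$ is $\Pi ZU$. Write $Z=\mathbf G\mathbf C\mathbf H^\top$, where $\mathbf G$ has columns $g_{x,y}/S$ and $\mathbf H$ has columns $h_x/H$. Each $c_{xx'y}$ is a separate entry of $\mathbf C$, and there are at most $m^2$ of them, so $|\mathbf C|_F\ge|c|_1/m$. Both $\Pi\mathbf G$ and $\mathbf H$ have least singular value at least $\lambda$. The rows of $\Pi Z$ lie in $\mathcal E$, so (6) gives $|\Pi ZU|_F\ge\alpha\lambda^2|c|_1/(2m)$. Combining these bounds,

$$|\dot U|_F\ge HS\alpha|c|_1\Big(\frac{\lambda^2}{2m}-16\alpha-16\alpha^2-4\nu\Big)\ge\mu|c|_1,\qquad\mu=\frac{HS\alpha\lambda^2}{4m}.$$

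If the pairs have losses $l_{xx'}$, then $|c|_1=2\sum(1-e^{-l_{xx'}})\ge2(1-e^{-\mathcal L})$. This is at least one while $\mathcal L\ge\log2$.

Along the flow, $\dot{\mathcal L}=-|\dot U|_F^2$. While $\mathcal L\ge\log 2$ and $U$ stays in the region, the path therefore has length at most $\mathcal L(U_0)/\mu<\alpha/4$ and duration at most $\mathcal L(U_0)/\mu^2$. So the loss falls below $\log2$ before $U$ leaves the region, and it never increases. From then on, every prescribed label has probability above $1/2$. ∎

*Proof of Corollary 3.* Apply App. A with no inner nodes. Take $D$ and $N\ge|\mathcal X|$ large enough that the task, and the indicator of each point of $\mathcal X$, are described by polynomials of that degree and size. These choices do not depend on $d$.

By Lemma 1(c), the indicators can be read from $f^\ell$, with error at most $1/(2|\mathcal X|)$, by vectors of norm bounded independently of $d$. The same holds, for each $y$, for the tensor features in (5). The Gram matrices of both families therefore have least eigenvalue bounded away from zero.

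The conditional mean of the Gram matrix of the $h^\ell(x)$ dominates $\varsigma^2$ times that of the $f^\ell(x)$, and the deviation from this mean is $O(\rho)$. Further, $g_{x,y}=\nabla_y^\ell/\sqrt d$, and Lemma 2(a) bounds its dot products with the $h_{x'}/\sqrt d$ by $C\rho$. Passing to $\theta$ changes all these normalised vectors by $O(\Lambda\kappa)$, by Lemma 3. Hence $H=\Theta(\sqrt d)$, $S=\Theta(1)$, and $\lambda$ is bounded away from zero.

We have $\alpha\sim d^{-1/20}$, and Lemma 3 gives $\nu=O(\Lambda(\kappa+\alpha))\to0$. Under $\theta_0$, the states produced by $U_0$ are independent of the output layer's noise, so their logits are $O(\Lambda)$ with probability tending to one. By the forward estimate in App. A.4, passing to $\theta$ changes them by $O(\kappa\sqrt d)=O(d^{1/5})$. Thus $\mathcal L(U_0)=O(d^{1/5})$ for every table of labels, whereas $\alpha^2HS=\Theta(d^{2/5})$. Theorem 2 applies with $\delta=1/d$. ∎

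## C Proof of Theorem 3

Here $C$ depends only on $L$ and $K$. Except with probability $2Le^{-d/2}$, the noise matrices of the hidden layers have operator norm at most $3\sqrt d$, and their bias noise vectors have Euclidean norm at most $2\sqrt d$. Condition on such hidden layers.

By induction over layers, the natural states of both networks have $\|\cdot\|$-norm at most $C$, and they differ by at most $C\varsigma$. The vectors added by a tied intervention then have norm at most $CR$, and differ by at most $C\varsigma R$. A second induction shows that the intervened states have norm at most $C(1+R)$ and differ by at most $C\varsigma(1+R)$.

Let $f$ and $f^\star$ be the intervened values of $f^{L+1}$ in the two networks. Logit $y$ differs by

$$a^\star_y\cdot(f-f^\star)+\varsigma\,G_y\cdot f+\varsigma\beta_y ,$$

where $a_y^\star$ is the output row of $\theta^\star$, and $G_y,\beta_y$ are the noise in that row and its bias. The first term is at most $C\varsigma(1+R)$ in absolute value.

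For the second term we use the Gaussian width $w(A)=\mathbb E\sup_{a\in A}G_y\cdot a$, defined in each dimension with a standard Gaussian vector. Width is unchanged by closed convex hulls and is additive over Cartesian products. It satisfies $w(A\cup-A)\le2w(A)+\sup_{a\in A}|a|$. By the Sudakov–Fernique inequality, a $C$-Lipschitz map increases it by a factor of at most $C$ (Vershynin, 2018, Chapter 7).

The set $\mathcal X$ has width at most $\sqrt n$, and $x\mapsto h^\ell(x)/\sqrt d$ is bounded by $C$ and $C$-Lipschitz. So the possible added vectors in each layer, divided by $\sqrt d$, form a set of width at most $CR\sqrt n$. The vector $f$ is a $C$-Lipschitz function of $x$ and these rescaled vectors. The set of all possible $f$ therefore has width at most $C(1+R)\sqrt n$ and radius at most $C(1+R)$.

This set is independent of $G_y$ and $\beta_y$. Gaussian concentration, with a union bound over labels and signs, shows that with probability at least $1-\delta$,

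$$\sup_f|G_y\cdot f|+|\beta_y|\le C(1+R)\Big(\sqrt n+\sqrt{\log(4|\mathcal Y|/\delta)}\Big)\qquad\text{for all }y.$$

This completes the proof. ∎
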